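\documentclass[12pt,reqno]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}[theorem]{Question}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\baselineskip=15pt

\title{Sharp bounds for the determinant of a diagonally balanced Hermitian
matrix with given chromatic number}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider diagonally balanced Hermitian matrices $J$, of any order and with
positive diagonal, whose graph is $r$-colourable. We prove that
\[
\sup_J\frac{\det J}{\prod_i J_{ii}}=
\begin{cases}
1/e, & r=2,\\
(51+10\sqrt2)/128, & r=3,\\
2\left(1-\frac1{r-1}\right)^{r-1}, & r\ge4,
\end{cases}
\]
and we find all extremal matrices. The exceptional value at $r=3$ comes from
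three mutually unbiased bases of $\mathbb C^2$. For $r=2$ and for $r\ge32$, it
is enough to assume that the clique number is at most $r$.
\end{abstract}

{\small\noindent AMS subject classification 2020: 15A45, 05C50, 05C22.}

\section{Introduction}
\noindent
In this note, an $n\times n$ Hermitian matrix $J$ is called \emph{diagonally
balanced} if
\[
J_{ii}=\sum_{j\ne i}|J_{ij}|>0,\qquad i=1,\ldots,n.
\]
Its graph $G(J)$ joins $i\ne j$ when $J_{ij}\neq0$. These matrices are the
Laplacians of weighted signed graphs and, more generally, of weighted complex
unit gain graphs. The ratio
\[
h(J)=\frac{\det J}{\prod_{i=1}^nJ_{ii}}
\]
is the determinant of the normalized Laplacian (see \cite{KKP}).

Hillar, Lin and Wibisono \cite{HLW} conjectured the bound
\begin{equation}\label{lin}
h(J)\le 2\left(1-\frac1{n-1}\right)^{n-1}
\end{equation}
for entrywise positive $J$. M.~Lin \cite{Lin}, working with unit diagonal,
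derived it from an inequality of Borwein, Styan and Wolkowicz \cite{BSW}. He
closed with the observation that the bound survives when negative entries are
allowed. Thus signs gain nothing when only the order is prescribed. We ask
whether they gain anything when the zero pattern is restricted.

\begin{question}
How large can $h(J)$ be if $G(J)$ is $r$-colourable and the off-diagonal entries
of $J$ have arbitrary signs or phases?
\end{question}

It turns out that phases help exactly when $r=2$ or $r=3$. To describe the
extremal matrices, let $r\ge2$ and $d\ge1$ be integers and let $t>0$. We say that
a Hermitian matrix $J$ with positive diagonal is \emph{of type $(r,d,t)$} if
there are a proper colouring of $G(J)$ with classes $V_1,\ldots,V_r$ and unit
vectors $y_1,\ldots,y_n\in\mathbb C^d$ such that
\begin{equation}\label{type1}
\sum_{i\in V_k}J_{ii}\,y_iy_i^*=\frac{\tr J}{rd}\,I_d,\qquad k=1,\ldots,r,
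\end{equation}
and, whenever $i$ and $j$ lie in different classes,
\begin{equation}\label{type2}
|y_i^*y_j|=\frac1{\sqrt d},\qquad
J_{ij}=\frac{rt\sqrt d}{r-1}\cdot\frac{J_{ii}J_{jj}}{\tr J}\;y_i^*y_j .
\end{equation}
For $d=1$ the $y_i$ are just phases. Orthonormal bases of $\mathbb C^d$ related
by the first condition in \eqref{type2} are called \emph{mutually unbiased}. Any
$r$ such bases, together with a constant diagonal, give a matrix of type
$(r,d,t)$. For example, the three bases of $\mathbb C^2$ obtained by normalizing
$(1,0),(0,1)$; $(1,\pm1)$; $(1,\pm\ii)$ give the matrix
\[
J_6=\begin{pmatrix}
4&0&1&1&1&1\\
0&4&1&-1&\ii&-\ii\\
1&1&4&0&\zeta&\bar\zeta\\
1&-1&0&4&\bar\zeta&\zeta\\
1&-\ii&\bar\zeta&\zeta&4&0\\
1&\ii&\zeta&\bar\zeta&0&4
\end{pmatrix},\qquad \zeta=e^{\pi\ii/4},
\]
of type $(3,2,1)$. Here is the answer to the question.

\begin{theorem}\label{thm1}
Let $J$ be a diagonally balanced Hermitian matrix such that $G(J)$ is
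$r$-colourable.
\begin{itemize}
\item[\rm(a)] If $r=2$, then $h(J)<1/e$. The constant is best possible, even for
real $J$.
\item[\rm(b)] If $r=3$, then
\[
h(J)\le\frac{51+10\sqrt2}{128}=0.5089\ldots,
\]
with equality if and only if $J$ is of type $(3,2,1)$.
\item[\rm(c)] If $r\ge4$, then
\[
h(J)\le2\left(1-\frac1{r-1}\right)^{r-1},
\]
with equality if and only if $J$ is of type $(r,1,1)$.
\end{itemize}
\end{theorem}

Taking $r=n\ge4$ recovers \eqref{lin}, for any positive diagonal and any phases.
At $r=3$ the formula in (c) would give $1/2$, and this is exceeded even by a real
symmetric matrix (Remark \ref{real}).

For all but finitely many $r$ we can weaken the colouring hypothesis.

\begin{theorem}\label{thm2}
Let $r=2$ or $r\ge32$. Then the conclusions of Theorem \ref{thm1} hold for every
diagonally balanced Hermitian $J$ such that $G(J)$ has no clique on $r+1$
vertices.
\end{theorem}

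Mutually unbiased bases become extremal for every $r\ge3$ once the weight of the
off-diagonal part is allowed to vary. Put
\[
t(J)=\frac{\sum_{i\ne j}|J_{ij}|}{\tr J},\qquad
c_r=\min_{0<\alpha<r-1}\frac{-1}{\alpha^2}
\log\left[(1+\alpha)\left(1-\frac{\alpha}{r-1}\right)^{r-1}\right].
\]
Lemma \ref{phi} shows that, for $r\ge3$, the minimum is attained at a single
point $\xi_r$.

\begin{theorem}\label{thm3}
Let $r\ge3$, and let $J$ be positive semidefinite with positive diagonal. If
$G(J)$ is $r$-colourable and $t=t(J)>0$, then
\begin{equation}\label{gauss}
h(J)\le e^{-c_rt^2}.
\end{equation}
The constant $c_r$ is best possible. Equality holds if and only if, for some $d$,
we have $t=\xi_r\sqrt d$ and $J$ is of type $(r,d,t)$. In particular,
$\mathbb C^d$ has $r$ mutually unbiased bases if and only if equality is attained
with $n=rd$ and $t=\xi_r\sqrt d$.
\end{theorem}

The closest earlier results that we know bound eigenvalues and their sums rather
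than determinants. For the chromatic number there are the inequalities of Hoffman
\cite{Hof}, Wocjan and Elphick \cite{WE}, and Ando and Lin \cite{AL}; see
\cite{BM} for the normalized Laplacian. For the clique number there are
Nikiforov's inequality \cite{Nik} and recent work on signed graphs \cite{XL} and
on the positive square energy \cite{LTZ}. The construction of gain graphs from
mutually unbiased bases is also known, from the study of gain graphs with two
eigenvalues by Wissing and van Dam \cite{WvD}. All proofs are in Section 2, where
borrowed arguments are credited as they occur.

\section{Auxiliary results and proofs}
\noindent
Throughout, $r\ge2$ and $a=1/(r-1)$, so that $1+a=ra$. For a Hermitian $J$ with
positive diagonal part $D$, we write
\[
B=D^{-1/2}JD^{-1/2}-I_n,\qquad x_i=\sqrt{J_{ii}/\tr J}.
\]
Then $B$ has zero diagonal, $\sum_i x_i^2=1$, and
\begin{equation}\label{norm}
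h(J)=\det(I_n+B),\qquad t(J)=\sum_{i,j}|B_{ij}|x_ix_j .
\end{equation}
If $J$ is diagonally balanced, then $t(J)=1$. The absolute row sums of $B$ need
not equal $1$, but those of the similar matrix $D^{-1}J-I_n$ do. Hence the
eigenvalues of $B$ then lie in $[-1,1]$.

The first lemma is a vertex-weighted form of F\"uredi's refinement \cite{Fur} of
the degree majorization argument of Erd\H{o}s.

\begin{lemma}\label{part}
Let $G$ be a graph with no clique on $r+1$ vertices, and let $\pi$ be a
probability measure on its vertices. There is a partition into classes
$V_1,\ldots,V_r$, some possibly empty, such that
\[
2E_0+E_1\le1-q,\qquad\text{where } q=\sum_k\pi(V_k)^2\ge\frac1r .
\]
Here $E_0$ and $E_1$ are the sums of $\pi_i\pi_j$ over the ordered adjacent pairs
$(i,j)$ in the same class and in different classes, respectively.
\end{lemma}

\begin{proof}
Let $\Gamma(i)$ be the neighbourhood of $i$, and let $W_1$ be the vertex set.
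While $W_k\neq\emptyset$, choose $i_k\in W_k$ to maximize
$\pi(\Gamma(i_k)\cap W_k)$, and set $W_{k+1}=\Gamma(i_k)\cap W_k$ and
$V_k=W_k\setminus W_{k+1}$. The $i_k$ form a clique, so there are at most $r$
steps. By the choice of $i_k$,
\[
E_0+\frac{E_1}2=\sum_k\sum_{i\in V_k}\pi_i\,\pi(\Gamma(i)\cap W_k)
\le\sum_k\pi(V_k)\pi(W_{k+1})=\frac{1-q}2 .\qedhere
\]
\end{proof}

Lemma \ref{part} contains the Motzkin--Straus inequality \cite{MS}, which we now
combine with the Cauchy--Schwarz inequality as in \cite{Nik}.

\begin{lemma}\label{trace}
Suppose that $G(J)$ has no clique on $r+1$ vertices and that $t=t(J)>0$. Then
$\tr B^2\ge(1+a)t^2$. If equality holds, then $G(J)$ is $r$-colourable, and in
every proper $r$-colouring
\begin{equation}\label{flat}
\sum_{i\in V_k}x_i^2=\frac1r,\qquad |B_{ij}|=(1+a)\,t\,x_ix_j
\end{equation}
for all $k$ and all $i,j$ in different classes.
\end{lemma}

\begin{proof}
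Apply Lemma \ref{part} with $\pi_i=x_i^2$. By \eqref{norm},
\[
t^2\le(E_0+E_1)\tr B^2\le(1-1/r-E_0)\tr B^2 .
\]
This gives the inequality. Equality forces $E_0=0$, so that the partition is a
proper colouring. For an arbitrary proper $r$-colouring, Cauchy--Schwarz over all
pairs in different classes gives $t^2\le(1-\sum_k\pi(V_k)^2)\tr B^2$. Equality in
the lemma therefore requires $\pi(V_k)=1/r$, and $|B_{ij}|$ proportional to
$x_ix_j$ on these pairs. The constant is determined by \eqref{norm}.
\end{proof}

For $0\le\alpha<r-1$ define
\[
\Phi(\alpha)=-\log\left[(1+\alpha)(1-a\alpha)^{r-1}\right],\qquad
Q(\alpha)=(1+\alpha)(1-a\alpha).
\]
Then $\Phi(0)=0$ and
\begin{equation}\label{der}
\Phi'(\alpha)=\frac{(1+a)\alpha}{Q(\alpha)},\qquad
\frac{\Phi(\alpha)}{\alpha^2}=(1+a)\int_0^1\frac{s\,ds}{Q(\alpha s)} .
\end{equation}

\begin{lemma}\label{phi}
If $r\ge3$, then $\Phi(\alpha)/\alpha^2$ attains its minimum $c_r$ on $(0,r-1)$
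at exactly one point, and $0<c_r<(1+a)/2$. If $r\ge4$, then $Q$ is strictly
increasing on $[0,1]$, the function $\Phi(\alpha)/\alpha^2$ is strictly
decreasing on $(0,1]$, and $\Phi(1)<(1+a)/2$.
\end{lemma}

\begin{proof}
By \eqref{der}, the quotient is positive and tends to $(1+a)/2$ at $0$. It is
below this limit for small $\alpha>0$, because $Q'(0)=1-a>0$, and it tends to
$\infty$ at $r-1$. So the minimum is attained and lies in $(0,(1+a)/2)$.

The function $\Phi(\alpha)-c_r\alpha^2$ vanishes at $0$, and it vanishes together
with its derivative at each minimizer. Two minimizers would thus give the
derivative four positive zeros, by Rolle's theorem. It has at most two, since $Q$
is quadratic.

For $r\ge4$ we have $Q'(\alpha)=1-a-2a\alpha>0$ on $[0,1)$, and the remaining
claims follow from \eqref{der}.
\end{proof}

For $r=3$ the monotonicity of $Q$ fails, and we need a finer statement.

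\begin{lemma}\label{three}
Let $r=3$ and $d\ge1$. Let $\alpha_1,\ldots,\alpha_d\in(0,1]$ and $\Delta\ge0$
satisfy $M:=\sum_i\alpha_i^2+\frac23\Delta\ge1$. Then
\[
\sum_i\Phi(\alpha_i)+\frac\Delta2\ \ge\ 2\Phi(1/\sqrt2)
=-\log\frac{51+10\sqrt2}{128}.
\]
Equality requires $\Delta=0$, $d=2$ and $\alpha_1=\alpha_2=1/\sqrt2$.
\end{lemma}

\begin{proof}
Put $\psi(u)=\Phi(\sqrt u)$ for $0\le u\le1$. Then $\psi'(u)=3/(4Q(\sqrt u))$,
where now $Q(\alpha)=1+\alpha(1-\alpha)/2$. Hence $\psi$ is strictly increasing,
it is strictly concave on $[0,1/4]$, and $\psi(u)<3u/4$ for $u>0$. Set
$u_0=2\Delta/(3M)$ and $u_i=\alpha_i^2/M$. We obtain
\[
\sum_{i=1}^d\Phi(\alpha_i)+\frac\Delta2\ge\sum_{i=0}^d\psi(u_i),
\]
with strict inequality unless $M=1$ and $\Delta=0$.

Consider any minimizer of the right-hand side on the simplex $u_i\ge0$,
$\sum u_i=1$. By strict concavity, at most one coordinate lies in $(0,1/4)$.
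Moreover $\psi'$ takes the same value at all positive coordinates, and
$Q(\alpha)=Q(\alpha')$ only if $\alpha'\in\{\alpha,1-\alpha\}$. This leaves two
possibilities for the square roots of the positive coordinates. Either they are
$l\le4$ copies of $1/\sqrt l$, or they are $l$ copies of some $\alpha\in(1/2,1)$
and one copy of $1-\alpha$. In the second case $l\alpha^2+(1-\alpha)^2=1$, so
$\alpha=2/(l+1)$ and $l=2$.

Using $e^{-\Phi(\alpha)}=1-\frac34\alpha^2+\frac14\alpha^3$, we evaluate the five
candidates:
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|l}
\text{positive coordinates}&\exp\left(-\sum\psi(u_i)\right)\\ \hline
1&1/2\\
\frac12,\frac12&\bigl((10+\sqrt2)/16\bigr)^2=0.5089\ldots\\
\frac13,\frac13,\frac13&\bigl((27+\sqrt3)/36\bigr)^3=0.5083\ldots\\
\frac14,\frac14,\frac14,\frac14&(27/32)^4=0.5068\ldots\\
\frac49,\frac49,\frac19&10000/19683=0.5080\ldots
\end{array}
\]
The second value is strictly the largest, which proves the lemma.
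\end{proof}

The next lemma takes the place of the inequality of \cite{BSW}. In its proof, the
case $l=1$ of \eqref{hoff} is Hoffman's inequality \cite{Hof}, and the
compression argument follows the interlacing proof of that inequality (see
\cite{Hae}). The assertion $\Delta\ge0$ is the inequality of Ando and Lin
\cite{AL}.

\begin{lemma}\label{key}
Let $J$ be positive definite and not diagonal, with $G(J)$ $r$-colourable. Let
$\alpha_1\ge\cdots\ge\alpha_d$ be the positive eigenvalues of $B$, and put
\[
\Delta=\tr B^2-(1+a)\sum_{i=1}^d\alpha_i^2 .
\]
Then $\alpha_1<r-1$, $\Delta\ge0$, and
\begin{equation}\label{keyineq}
-\log h(J)\ge\sum_{i=1}^d\Phi(\alpha_i)+\frac\Delta2 .
\end{equation}
If $\Delta=0$, the negative eigenvalues of $B$ are the numbers $-a\alpha_i$, each
repeated $r-1$ times.
\end{lemma}

\begin{proof}
Let $\beta_1\ge\beta_2\ge\cdots$ be the moduli of the negative eigenvalues of
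$B$, followed by zeros. Let $P_1,\ldots,P_r$ be the coordinate projections onto
the colour classes, so that $P_kBP_k=0$. For $l\le d$, let $U_l$ be spanned by
orthonormal eigenvectors for $\alpha_1,\ldots,\alpha_l$, and put
\[
\widetilde U_l=P_1U_l\oplus\cdots\oplus P_rU_l\supseteq U_l .
\]
The compression of $B$ to $\widetilde U_l$ has trace zero. Its compression to
$\widetilde U_l\ominus U_l$ therefore has trace $-(\alpha_1+\cdots+\alpha_l)$.
The latter space has dimension at most $(r-1)l$, so Ky Fan's minimum principle
gives
\begin{equation}\label{hoff}
\sum_{j\le(r-1)l}\beta_j\ge\sum_{i\le l}\alpha_i .
\end{equation}

Let $\gamma_1\ge\gamma_2\ge\cdots$ list each $a\alpha_i$ exactly $r-1$ times,
followed by zeros. The partial sums of $\beta$ form a concave sequence, while
those of $\gamma$ are linear between consecutive multiples of $r-1$. By
\eqref{hoff}, every partial sum of $\beta$ is at least that of $\gamma$. The
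total sums agree because $\tr B=0$. Thus $\beta$ majorizes $\gamma$.

In particular $a\alpha_1\le\beta_1<1$. Also
$\Delta=\sum\beta_j^2-\sum\gamma_j^2\ge0$, with equality only if $\beta=\gamma$.
Finally, $-\log(1-s)-s^2/2$ is convex on $[0,1)$, whence
\[
-\sum_j\log(1-\beta_j)\ge-\sum_j\log(1-\gamma_j)+\frac\Delta2 .
\]
Subtracting $\sum_i\log(1+\alpha_i)$ from both sides gives \eqref{keyineq}.
\end{proof}

\begin{lemma}\label{eq}
{\rm(i)} Let $J$ be of type $(r,d,t)$, and put $\alpha=t/\sqrt d$. Then
$\sum_{j\ne i}|J_{ij}|=tJ_{ii}$ for all $i$. If $\alpha<r-1$, then $J$ is
positive definite and $h(J)=e^{-d\Phi(\alpha)}$.

{\rm(ii)} In the setting of Lemma \ref{key}, put $t=t(J)$. Suppose that
$\Delta=0$, that $\alpha_1=\cdots=\alpha_d=\alpha$, and that
$\tr B^2=(1+a)t^2$. Then $t=\alpha\sqrt d$ and $J$ is of type $(r,d,t)$.
\end{lemma}

\begin{proof}
(i) Taking traces in \eqref{type1} shows that each class carries a fraction $1/r$
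of $\tr J$. The row sums now follow from \eqref{type2}. Let $Y$ be the
$d\times n$ matrix with columns $\sqrt d\,x_iy_i$. Condition \eqref{type1} reads
\begin{equation}\label{tight}
YP_kY^*=\frac1rI_d,\qquad k=1,\ldots,r.
\end{equation}
Hence $\Pi=Y^*Y$ and $\widetilde\Pi=r\sum_kP_k\Pi P_k$ are orthogonal projections
of ranks $d$ and $rd$, and $\widetilde\Pi\,\Pi=\Pi$. By \eqref{type2},
\begin{equation}\label{proj}
B=\alpha\bigl((1+a)\Pi-a\widetilde\Pi\bigr).
\end{equation}
So the nonzero eigenvalues of $B$ are $\alpha$ and $-a\alpha$, with
multiplicities $d$ and $(r-1)d$. This proves (i).

(ii) The hypotheses give $t^2=d\alpha^2$. By Lemma \ref{key}, the only negative
eigenvalue of $B$ is $-a\alpha$, with multiplicity $(r-1)d$. The compression of
$B$ to $\widetilde U_d\ominus U_d$ has trace $-d\alpha$, and this space has
dimension at most $(r-1)d$. It must therefore be the eigenspace of $-a\alpha$.
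Consequently each $P_kU_d$ has dimension $d$, and \eqref{proj} holds with $\Pi$
and $\widetilde\Pi$ the projections onto $U_d$ and $\widetilde U_d$.

Write $\Pi=Y^*Y$, where $Y$ is $d\times n$ with columns $\eta_i$. Since
$P_kBP_k=0$, the matrix $rP_k\Pi P_k=P_k\widetilde\Pi P_k$ is a projection of
rank $d$. This gives \eqref{tight}. For $i,j$ in different classes,
\eqref{proj} gives $B_{ij}=\alpha(1+a)\eta_i^*\eta_j$, so
$|\eta_i^*\eta_j|^2=d\,x_i^2x_j^2$ by \eqref{flat}. Sum this over $j$ in one
class not containing $i$. By \eqref{tight} and \eqref{flat} we get
$\|\eta_i\|^2=d\,x_i^2$. The unit vectors $y_i=\eta_i/\|\eta_i\|$ now satisfy
\eqref{type1} and \eqref{type2}.
\end{proof}

Without a colouring, \eqref{hoff} is no longer available. The last lemma shows
that a shortage of negative eigenvalues forces an increase in $\tr B^2$. We keep
the notation $\beta_j$, and we put $\kappa=\sqrt2-1$.

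\begin{lemma}\label{stab}
Suppose that $G(J)$ has no clique on $r+1$ vertices, and let $p>0$ be an
eigenvalue of $B$. Then there is $\theta\in[0,1]$ such that
\[
\sum_{j\le r-1}\beta_j^2\ge ap^2(1-\theta)^2,\qquad
\tr B^2\ge(1+a)p^2+2\kappa ap^2\theta .
\]
\end{lemma}

\begin{proof}
Let $v$ be a unit eigenvector for $p$, and apply Lemma \ref{part} with
$\pi_i=|v_i|^2$. Let $P_k$ be the coordinate projection onto $V_k$, and put
$\mu_k=\pi(V_k)$ and $m=\sum_kv^*P_kBP_kv$. Write $\tr B^2=S_0+S_1$, where $S_0$
is the contribution of the entries within classes. Then $|m|\le\sqrt{S_0E_0}$ and
$|p-m|\le\sqrt{S_1E_1}$. Hence
\[
p+\kappa|m|\le\sqrt2\,|m|+|p-m|\le\sqrt{(2E_0+E_1)\tr B^2}
\le\sqrt{(1-q)\tr B^2}.
\]
In particular $q<1$. Set $\theta=\min\{1,|m|/(pq)\}$. Since $q\ge1/r$, we get
$\tr B^2\ge(1+a)p^2(1+\kappa\theta/r)^2$, which implies the second inequality.

The first inequality is trivial if $\theta=1$, so let $\theta<1$. Put
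$w_k=P_kv-\mu_kv$ and $Z=\sum_kw_kw_k^*$. As $\sum_kw_k=0$, the rank of $Z$ is at
most $r-1$. From $Bv=pv$ we get $\tr BZ=m-pq$. From
$w_k^*w_l=\delta_{kl}\mu_k-\mu_k\mu_l$ and $\sum_k\mu_k^3\ge q^2$ we get
\[
\tr Z^2=q-2\sum_k\mu_k^3+q^2\le q(1-q).
\]
Let $B_-$ be the negative part of $B$, with eigenvalues $\beta_j$. Von Neumann's
trace inequality and Cauchy--Schwarz give
\[
pq(1-\theta)\le-\tr BZ\le\tr B_-Z
\le\Bigl(q(1-q)\sum_{j\le r-1}\beta_j^2\Bigr)^{1/2}.
\]
It remains to use $q/(1-q)\ge a$.
\end{proof}

We turn to the theorems. In each of them $J$ is positive semidefinite, and the
stated bound is strict if $J$ is singular. So we assume that $J$ is positive
definite, and we write $F=-\log h(J)$ and $S=\tr B^2$. For $\lambda>-1$ put
\[
R(\lambda)=\log(1+\lambda)-\lambda+\frac{\lambda^2}2
=\int_0^\lambda\frac{s^2\,ds}{1+s}.
\]
Then $R(\lambda)<\lambda^3/3$ for $\lambda\ne0$. Since $\tr B=0$, the eigenvalues
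$\lambda_i$ of $B$ satisfy
\begin{equation}\label{FR}
F=\frac S2-\sum_iR(\lambda_i).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm1}]
By Lemma \ref{trace}, $S\ge1+a$. Recall that all $\alpha_i\le1$.

(a) We use only that $G(J)$ has no triangle. Then $S\ge2$ and $\tr B^3=0$, so
\eqref{FR} gives $F>1$. For sharpness, let $H$ be a real Hadamard matrix of order
$d=2^k$. The matrix
$J=\left(\begin{smallmatrix}dI_d&H\\H^T&dI_d\end{smallmatrix}\right)$ is
diagonally balanced, and $h(J)=(1-1/d)^d\to1/e$.

(b) We have $\sum\alpha_i^2+\frac23\Delta=\frac23S\ge1$, so the bound follows
from Lemmas \ref{key} and \ref{three}. Equality forces $\Delta=0$, $d=2$ and
$\alpha_1=\alpha_2=1/\sqrt2$, and hence $S=3/2$. By Lemma \ref{eq}(ii), $J$ is
then of type $(3,2,1)$. The converse is Lemma \ref{eq}(i).

(c) By Lemmas \ref{key} and \ref{phi},
\begin{equation}\label{chain}
F\ge\sum_i\Phi(\alpha_i)+\frac\Delta2
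\ge\Phi(1)\Bigl(\sum_i\alpha_i^2+\frac\Delta{1+a}\Bigr)
=\frac{\Phi(1)S}{1+a}\ge\Phi(1),
\end{equation}
which is the claimed bound. Equality forces $\Delta=0$, all $\alpha_i=1$ and
$S=1+a$, and hence $d=1$. Lemma \ref{eq} again gives both directions of the
equality statement.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
The case $r=2$ was covered in part (a) above. Let $r\ge32$, so that $a\le1/31$,
and suppose that $F\le\Phi(1)$. We shall show that $S=1+a$. Then $G(J)$ is
$r$-colourable by Lemma \ref{trace}, and Theorem \ref{thm1}(c) applies.

Let $p\in(0,1]$ be the largest eigenvalue of $B$, and put
\begin{equation}\label{sigma}
\sigma=S-(1+a)p^2=(S-1-a)+(1+a)(1-p^2).
\end{equation}
Both terms on the right are nonnegative, so it suffices to prove $\sigma=0$.

We first bound $p$ and $\sigma$ roughly. The function
\[
g(\lambda)=\frac{\lambda-\log(1+\lambda)}{\lambda^2}
=\int_0^1\frac{s\,ds}{1+\lambda s}
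\]
is decreasing and convex on $(-1,\infty)$, and
$g(1)>-g'(1)=\frac32-2\log2>0.1137$. Therefore
\begin{align*}
F=\sum_i\lambda_i^2g(\lambda_i)&\ge Sg(p)\ge Sg(1)+0.1137\,S(1-p)\\
&\ge(1+a)g(1)+0.1137\bigl[(S-1-a)+(1+a)(1-p)\bigr].
\end{align*}
On the other hand, $g(-a)\le\frac12+\frac a{3(1-a)}\le\frac12+\frac1{90}$ and
$g(1)=1-\log2$, so
\[
\Phi(1)=g(1)+ag(-a)\le(1+a)g(1)+0.2043\,a .
\]
The expression in square brackets is thus at most $1.8a$. It follows that
\begin{equation}\label{rough}
p\ge1-\frac{1.8}r>0.94,\qquad\sigma\le3.6\,a .
\end{equation}

Now take $\theta$ from Lemma \ref{stab}, and put $\tau=p^2\theta$ and
$b=ap(1-\theta)$. The second inequality of that lemma says that
$2\kappa a\tau\le\sigma$. We estimate the sum in \eqref{FR} in two parts.

\emph{The negative eigenvalues.} The function
$-R(-\beta)=\sum_{k\ge3}\beta^k/k$ is nonnegative, increasing and convex in
$\beta^2$. By Lemma \ref{stab} and Jensen's inequality, the negative eigenvalues
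contribute at most $(r-1)R(-b)$. Moreover,
\begin{align}
(r-1)\bigl(R(-b)-R(-ap)\bigr)&=\frac1a\int_b^{ap}\frac{s^2\,ds}{1-s}
\le\frac{a^2\tau}{1-a}\nonumber\\
&\le\frac{a\sigma}{2\kappa(1-a)}\le0.041\,\sigma .\label{neg}
\end{align}

\emph{The positive eigenvalues, with one copy of $p$ removed.} Put $z=\sigma/a$,
so that $2\kappa\tau\le z\le3.6$. The squares of these eigenvalues sum to at most
\[
\nu:=S-p^2-ap^2(1-\theta)^2=\sigma+a\tau(2-\theta)\le a(z+2\tau-\tau^2).
\]
We claim that $(z+2\tau-\tau^2)^{3/2}\le3.14\,z$. The left side is convex in $z$,
so we only need to check the two endpoints. At $z=3.6$ it is at most
$4.6^{3/2}<10$. At $z=2\kappa\tau$ it equals
\[
\tau\sqrt{\tau(2\sqrt2-\tau)^3}\le\tau\sqrt{27/4}\le3.14\cdot2\kappa\tau,
\]
since the radicand is largest at $\tau=1/\sqrt2$. This proves the claim. As
$R(\lambda)\le\lambda^3/3$, these eigenvalues contribute at most
\begin{equation}\label{pos}
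\frac{\nu^{3/2}}3\le\frac{3.14\sqrt a}3\,\sigma\le0.188\,\sigma .
\end{equation}

We have $\Phi(p)=\frac12(1+a)p^2-R(p)-(r-1)R(-ap)$. Hence \eqref{FR},
\eqref{neg} and \eqref{pos} give
\[
F\ge\Phi(p)+(0.5-0.041-0.188)\sigma=\Phi(p)+0.271\,\sigma .
\]
Finally, $Q$ is increasing on $[0,1]$ and $Q(0.94)>1.88$. By \eqref{der},
\eqref{sigma} and \eqref{rough},
\[
\Phi(1)-\Phi(p)\le\frac{(1+a)(1-p^2)}{2Q(p)}\le0.266\,\sigma .
\]
Thus $\Phi(1)\ge F\ge\Phi(1)+0.005\,\sigma$, and so $\sigma=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
As in \eqref{chain}, Lemmas \ref{key}, \ref{phi} and \ref{trace} give
\[
F\ge c_r\Bigl(\sum_i\alpha_i^2+\frac\Delta{1+a}\Bigr)=\frac{c_rS}{1+a}\ge c_rt^2 .
\]
Equality forces $\Delta=0$, all $\alpha_i=\xi_r$ and $S=(1+a)t^2$. The equality
statement follows from Lemma \ref{eq}.

In a matrix of type $(r,d,t)$, the vectors of each class span $\mathbb C^d$. If
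$n=rd$, each class therefore has exactly $d$ vectors, and \eqref{type1} makes
them orthogonal. So they form $r$ mutually unbiased bases. Conversely, $r$ such
bases give a matrix of order $rd$ and type $(r,d,\xi_r\sqrt d)$. For prime $d$,
the space $\mathbb C^d$ has $d+1$ mutually unbiased bases \cite{Iva}. Hence
equality occurs in \eqref{gauss} for every $r\ge3$, and $c_r$ cannot be
increased.
\end{proof}

\begin{remark}
If a diagonally balanced $J$ is entrywise nonnegative, then $1$ is an eigenvalue
of $B$. Lemma \ref{key} then shows that $h(J)=0$ when $G(J)$ is $2$-colourable,
and that $h(J)\le1/2$ when it is $3$-colourable. So the larger constants in
Theorem \ref{thm1}(a) and (b) are due to the phases. The bound in (c) is attained
by a nonnegative matrix.
\end{remark}

\begin{remark}
Every extremal matrix in Theorem \ref{thm1}(b) is built from the six vectors that
define $J_6$. Indeed, the matrices $2y_iy_i^*-I_2$ lie on a sphere about the
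origin in the three-dimensional space of traceless Hermitian matrices. By
\eqref{type2}, those from different classes are orthogonal, so each class spans a
line. Up to phases and a unitary change of coordinates, the $y_i$ are therefore
copies of those six vectors. By \eqref{type1}, the copies of each vector carry
one sixth of $\tr J$.
\end{remark}

\begin{remark}\label{real}
The twelve diagonals of the $24$-cell form three mutually unbiased bases of
$\mathbb R^4$. These are the standard basis and the vectors
$\frac12(1,\pm1,\pm1,\pm1)$, split by the parity of the number of minus signs.
They give a real $12\times12$ matrix of type $(3,4,1)$, with diagonal entries $8$
and other entries $0,\pm1$. By Lemma \ref{eq}(i),
\[
h(J)=(27/32)^4=0.5068\ldots>1/2 .
\]
For real symmetric matrices, the supremum at $r=3$ thus lies between $0.5068$ and
$0.5090$. We do not know whether it equals $(27/32)^4$. We also leave open
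whether Theorem \ref{thm2} holds for $3\le r\le31$.
\end{remark}

\end{document}
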